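\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bQs}{\overline{Q}_s^*}
\newcommand{\zIP}{z_{\mathrm{IP}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{On the Dimension Needed for Restricted Lagrangian Cuts in Two-Stage Stochastic Programs with Binary First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a subspace must be for the Lagrangian cuts with coefficients in it to prove optimality in a two-stage stochastic integer program with $n$ binary first-stage variables. Suppose that the first-stage costs are independent with densities at most $\phi$, that the nonanticipative duality gap is at most $\Delta$, and that the subspaces are chosen after the costs are seen. We show that the answer is governed by $g=n\phi\Delta$, for arbitrary recourse problems and any number of scenarios. If each scenario may use $T\geq n^2$ subspaces, then dimension $O(1+g/\log T)$ gives a master problem with the correct integer optimal value, with constant probability. This bound is optimal up to a constant factor when $g\leq n$ and $\log T\leq\sqrt g/20$. With constant probability, a single subspace per scenario of dimension $O(1+g\log(2+n/g))$ retains the Lagrangian dual bound and adds at most $n$ leaves to the smallest search tree. For unperturbed costs, we determine the exponential rate of the worst-case growth of the tree when each scenario has one subspace of dimension $\alpha n$. The rate is that of complete enumeration for all $\alpha\leq1/2$.
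\end{abstract}

\section{Introduction}\label{sec:intro}
We consider two-stage stochastic integer programs (SIPs) with binary first-stage variables and a finite set of scenarios $S$:
\begin{equation}\label{SIP}
\zIP=\min_x\Big\{c^\top x+\sum_{s\in S}p_sQ_s(x):Ax\geq b,\ x\in\{0,1\}^n\Big\}.
\end{equation}
Scenario $s$ has probability $p_s>0$. Its recourse function $Q_s(x)$ is the optimal value of a mixed-integer program (MIP) whose right-hand side depends on $x$. We set $Q_s(x)=+\infty$ if this MIP is infeasible or if $x$ violates $Ax\geq b$. We assume only that $n\geq2$, that \eqref{SIP} is feasible, and that no $Q_s$ takes the value $-\infty$.

Lagrangian cuts strengthen the Benders model of \eqref{SIP} by solving single-scenario MIPs. Zou et al.\ \cite{zou} show that they are tight at binary points, and Li and Grossmann \cite{li} and Rahmaniani et al.\ \cite{bdd} build decomposition methods on them. Chen and Luedtke \cite{cl} prove that all Lagrangian cuts together give exactly the dual decomposition bound $z_D$ of Car{\o}e and Schultz \cite{cs}. Because exact separation is expensive, they propose to search only among coefficient vectors in a subspace of small dimension $K$, spanned by earlier Benders cuts. In their experiments, values of $K$ up to $20$ close most of the gap and give small search trees, even for $n=320$. This leaves open how large $K$ has to be, and which property of the instance makes a small $K$ sufficient.

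The root bound cannot settle this question, since one well-chosen cut per scenario already attains $z_D$; see Chen et al.\ \cite{cgl}. Nor does the root bound determine the work that follows. Shah et al.\ \cite{shah} show that adding a cut can enlarge a strong branching tree exponentially, and Cheng and Basu \cite{cheng} construct cut sets with almost equal root bounds and exponentially different tree sizes. We therefore ask which dimension is needed to \emph{prove optimality}.

Related work studies other ways of selecting or limiting cuts. Bansal and K\"u\c{c}\"ukyavuz \cite{bansal} investigate normalizations of the cut generation problem. Dey et al.\ \cite{sparse} bound the strength of sparse cuts, whose coefficients lie in coordinate subspaces. A separate line of work relates the integrality gap to tree size on random instances. Dey et al.\ \cite{ddm} and Borst et al.\ \cite{borst} treat integer programs with few random constraints, and Dey et al.\ \cite{dmx} treat dual decomposition for random two-stage packing problems. We are not aware of earlier results on the dimension that Lagrangian cuts need in order to prove optimality.

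We use the smoothed model of Beier and V\"ocking \cite{bv}. The costs $c_j$ are independent with densities at most $\phi$, and all other data are fixed and arbitrary. Given a bound $\Delta$ on the duality gap $\zIP-z_D$, let
\[
g=n\phi\Delta .
\]
Our main contributions are the following. Throughout, $\log$ has base two.
\begin{enumerate}
\item We determine the required dimension up to a constant factor when each scenario may use $T$ subspaces. For $T\geq n^2$, dimension $O(1+g/\log T)$ suffices with constant probability (Theorem \ref{thm:many}). For $g\leq n$ and $n^2\leq T\leq2^{\sqrt g/20}$, dimension $\Omega(g/\log T)$ is necessary on an instance with two scenarios (Theorem \ref{thm:lower}). Below that dimension, branch-and-cut needs $2^{\Omega(\sqrt g)}$ integer L-shaped cuts on this instance, however it branches.
\item We show that, with constant probability, one subspace per scenario of dimension $O(1+g\log(2+n/g))$ can replace the whole space (Theorem \ref{thm:one}). It attains $z_D$ and fixes all variables outside a set of at most this size. After these variables are fixed, it gives the same bound as unrestricted cuts at every node.
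\item For unperturbed costs, we determine how much the smallest tree can grow when each scenario has one subspace of dimension $\alpha n$ (Theorem \ref{thm:worst}). The worst-case factor is $2^{n-o(n)}$ for $\alpha\leq1/2$ and $2^{H(\alpha)n+o(n)}$ for $\alpha\geq1/2$, where $H$ is the binary entropy function.
\end{enumerate}
Thus a small duality gap, which is the reason for using Lagrangian cuts, is also what allows them to be restricted. Our lower bounds hold for every way of choosing the subspaces, including spans of Benders cuts. Our upper bounds use other subspaces, whose construction requires solving unrestricted Lagrangian duals. They give no guarantee for the particular selection rules of \cite{cl}.

\section{Preliminaries}\label{sec:pre}
\subsection{Lagrangian Cuts}
The Benders model represents $Q_s(x)$ by a variable $\theta_s$. Following \cite{cl}, the \emph{Lagrangian cut} with coefficients $(\pi,\pi_0)\in\bR^n\times\bR_+$ is
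\begin{equation}\label{cut}
\pi^\top x+\pi_0\theta_s\geq\bQs(\pi,\pi_0):=\min\{\pi^\top y+\pi_0Q_s(y):y\in\{0,1\}^n,\ Q_s(y)<\infty\}.
\end{equation}
These cuts describe the epigraph of the convex envelope $f_s$ of $Q_s$. The function $f_s$ is polyhedral, is $+\infty$ outside $[0,1]^n$, and agrees with $Q_s$ at binary points. Its values on a face of the cube depend only on the values of $Q_s$ on that face. Define
\[
F(x)=c^\top x+\sum_{s\in S}p_sf_s(x).
\]
The minimum of $F$ over binary points is $\zIP$, and its minimum over the cube is $z_D$ \cite[Theorem 3]{cl}. The next fact is a standard use of duality, as in \cite{cgl}.

\begin{prop}\label{prop:onecut}
Let $R\subseteq[0,1]^n$ be a nonempty polytope and let $z\in\bR$ satisfy $F\geq z$ on $R$. Then there are vectors $\pi^s$, $s\in S$, such that
\[
c^\top x+\sum_{s\in S}p_s\big(\bQs(\pi^s,1)-(\pi^s)^\top x\big)\geq z\quad\text{for all }x\in R.
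\]
\end{prop}
\begin{proof}
Write $\min_RF$ as the linear program (LP) of minimizing $c^\top x+\sum_sp_s\theta_s$ subject to $x\in R$, $\theta_s\geq f_s(x^s)$ and $x^s=x$ for $s\in S$. Relax the equations with multipliers $p_s\pi^s$. The dual function is the minimum over $R$ of the left-hand side above, and it is finite everywhere. By LP duality, it attains $\min_RF$ if the LP is feasible and is unbounded above otherwise.
\end{proof}

\subsection{Restricted Cuts and Branch-and-Cut}\label{sec:restricted}
Let $V\subseteq\bR^n$ be a subspace. The cuts \eqref{cut} with $\pi\in V$ describe the epigraph of
\begin{equation}\label{fV}
f_s^V(x)=\min\{f_s(y):y-x\in V^\perp\}.
\end{equation}
Indeed, this epigraph is the polyhedron $\operatorname{epi}f_s+(V^\perp\times\{0\})$, whose valid inequalities are those of $\operatorname{epi}f_s$ that have $\pi\in V$. The normalizations in \cite{cl} only rescale these cuts, so they do not affect \eqref{fV}.

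The algorithm of \cite{cl} may change the subspace as it proceeds. To cover this, we define a \emph{$(K,T)$-system} $\cV$ to consist of a nonempty family $\cV_s$ of at most $T$ subspaces for each scenario, each of dimension at most $K$. Any number of cuts may be taken from each subspace. With all of them, the master objective becomes
\[
F^{\cV}(x)=c^\top x+\sum_{s\in S}p_s\max_{V\in\cV_s}f_s^V(x)\leq F(x),\qquad x\in[0,1]^n .
\]
We omit $Ax\geq b$ from the master. Including it can only help in our upper bounds, and our lower-bound instances have no such constraints.

A binary point $x$ is \emph{unresolved} if $F^\cV(x)<\zIP$. The system is \emph{exact} if it has no unresolved point, that is, if the master MIP has optimal value $\zIP$. An unresolved point cannot be removed by branching or by cuts that are valid for the master MIP. The branch-and-cut method of \cite{cl} removes such points with Benders cuts and integer L-shaped cuts \cite{ll}.

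A \emph{search tree} for $\cV$ is a tree of variable branchings in which every leaf is either a face on which $F^\cV\geq\zIP$ or a single point, at which the recourse functions are evaluated. Let $N(\cV)$ be the least number of leaves of such a tree. It is at least the number of unresolved points. Let $N_D$ be the corresponding number for unrestricted cuts, where $F^\cV=F$.

For binary $x$, let $x\oplus e_j$ be $x$ with coordinate $j$ flipped. We say that $V$ \emph{exposes $x$ on $J$} if it contains a vector $\pi$ with $(1-2x_j)\pi_j>0$ for all $j\in J$.

\begin{prop}\label{prop:expose}
Let $V$ be a subspace and let $x$ be binary.
\begin{enumerate}
\item[(a)] If $V$ exposes $x$ on $\{1,\dots,n\}$, then $f_s^V(x)=Q_s(x)$.
\item[(b)] If $V$ does not expose $x$ on $J$, then there is a probability vector $(\alpha_j)_{j\in J}$ with $\sum_{j\in J}\alpha_j(1-2x_j)e_j\in V^\perp$. Every such vector satisfies $f_s^V(x)\leq\sum_{j\in J}\alpha_jQ_s(x\oplus e_j)$.
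\end{enumerate}
\end{prop}
\begin{proof}
In case (a), $x$ is the unique minimizer of $\pi^\top y$ over the cube. Hence $y=x$ is the only point of the cube with $y-x\in V^\perp$. In case (b), $\alpha$ exists by Gordan's theorem of the alternative. Now take $y=\sum_j\alpha_j(x\oplus e_j)=x+\sum_j\alpha_j(1-2x_j)e_j$ in \eqref{fV}.
\end{proof}

\subsection{Perturbed Costs}\label{sec:model}
In this subsection and in Section \ref{sec:upper}, the costs $c_1,\dots,c_n$ are independent with densities at most $\phi$, and the functions $Q_s$ are fixed. We fix $\Delta>0$ and $\epsilon\in(0,1)$, and put $g=n\phi\Delta$. The set of near-optimal points of the relaxation is the polytope
\[
L=\{x\in[0,1]^n:F(x)\leq z_D+\Delta\}.
\]
It contains a binary point exactly when $\zIP-z_D\leq\Delta$.

We measure $L$ in two ways. Its \emph{Gaussian width} is $w=\bE_v\max_{y\in L}v^\top y$, where $v$ is a standard Gaussian vector. Given a binary point $\bar x\in L$, selected by any measurable rule, its \emph{total range} is $\rho=\sum_j\rho_j$, where $\rho_j=\max_{y\in L}|y_j-\bar x_j|$. We set every $\rho_j=0$ if $L$ has no binary point.

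The proof of (a) below uses Gaussian smoothing of an optimal value function, as in \cite{alst}. The proof of (b) adapts the isolation argument of \cite{bv} to fractional points.

\begin{prop}\label{prop:size}
Each of the following holds with probability at least $1-\epsilon$:
\[
\text{(a)}\quad w^2\leq\frac{2g}{\epsilon},\qquad\qquad\text{(b)}\quad\rho\leq\frac{4g}{\epsilon}\ln\Big(e+\frac ng\Big).
\]
\end{prop}
\begin{proof}
(a) Write $z_D(c)$ for the dual bound as a function of $c$. It is concave, so for $\sigma>0$ the quantity $Y(c)=z_D(c)-\bE_vz_D(c-\sigma v)$ is nonnegative. Every $y\in L$ satisfies $z_D(c-\sigma v)\leq z_D(c)+\Delta-\sigma v^\top y$. Therefore
\begin{equation}\label{widthY}
\sigma w\leq\Delta+Y(c).
\end{equation}
We claim that $\bE Y\leq n\phi\sigma^2/2$. Pass from $c$ to $c-\sigma v$ one coordinate at a time, and at step $j$ condition on all variables except $c_j$ and $v_j$. As a function of the $j$th cost $a$, the dual bound is concave and piecewise linear with slopes in $[0,1]$. Hence it has the form
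\[
\zeta(a)=(\text{affine function of }a)-\sum_k\gamma_k(a-a_k)_+,\qquad\gamma_k\geq0,\quad\sum_k\gamma_k\leq1 .
\]
By symmetry of $v_j$, we have $\bE(a-\sigma v_j)_+-a_+=\frac12\bE(\sigma|v_j|-|a|)_+$, and the integral of this function over $a\in\bR$ is $\sigma^2/2$. So $\zeta(a)-\bE\zeta(a-\sigma v_j)$ is nonnegative and has integral at most $\sigma^2/2$. Its expectation at $a=c_j$ is at most $\phi\sigma^2/2$, and summing over $j$ proves the claim.

Take $\sigma^2=2\epsilon\Delta/(n\phi)$. By Markov's inequality, $Y\leq\Delta$ with probability at least $1-\epsilon$. In that case \eqref{widthY} gives $w^2\leq4\Delta^2/\sigma^2=2g/\epsilon$.

(b) Fix $j$ and condition on the other costs. The function $h(t)=\min\{F(y)-c_jy_j:y_j=t\}$ does not depend on $c_j$. Suppose that $\rho_j\geq u>0$. Since $L$ is convex, it contains two points whose $j$th coordinates are $t$ and $t'$, where $(t,t')$ is either $(0,u)$ or $(1,1-u)$. Both $h(t)+c_jt$ and $h(t')+c_jt'$ then lie in $[z_D,z_D+\Delta]$, so
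\[
|h(t)-h(t')+c_j(t-t')|\leq\Delta .
\]
This confines $c_j$ to one of two intervals of length $2\Delta/u$. Hence
\[
\bE\rho_j\leq\int_0^1\min\{1,4\phi\Delta/u\}\,du\leq4\phi\Delta\ln\big(e+1/(\phi\Delta)\big).
\]
Sum over $j$ and apply Markov's inequality.
\end{proof}

\section{Sufficient Dimension}\label{sec:upper}
\subsection{Changing Subspaces}
We combine two kinds of subspaces. Lines obtained from Proposition \ref{prop:onecut} remove the binary points that a random direction has a fair chance of separating from $L$. We show that the remaining points lie in few Hamming balls. Each ball is then handled by one subspace, using the classical construction of neighborly polytopes \cite{gale}.

\begin{prop}\label{prop:ball}
For a binary point $a$ and an integer $r\geq0$, let
\[
V(a,r)=\big\{\big((1-2a_j)P(j)\big)_{j=1}^n:P\text{ is a real polynomial of degree at most }2r\big\}.
\]
Then $\dim V(a,r)\leq2r+1$, and $f_s^{V(a,r)}(x)=Q_s(x)$ for every binary $x$ with $\|x-a\|_1\leq r$.
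\end{prop}
\begin{proof}
Let $I=\{j:x_j\neq a_j\}$ and $P(t)=\prod_{i\in I}\big((t-i)^2-1/4\big)$. At an integer $j$, this polynomial is negative if $j\in I$ and positive otherwise. So $(1-2a_j)P(j)$ has the sign of $1-2x_j$, and Proposition \ref{prop:expose}(a) applies.
\end{proof}

We use two facts about a standard Gaussian vector $v$. Sudakov's inequality \cite[Section 7.4]{ver} states that $M$ points $x^i$ at pairwise Euclidean distance at least $d$ satisfy $\bE\max_iv^\top x^i\geq c_0d\sqrt{\ln M}$, where $c_0>0$ is an absolute constant. The Gaussian Poincar\'e inequality \cite[Section 3.7]{blm} implies that a $\sigma$-Lipschitz function of $v$ has variance at most $\sigma^2$.

\begin{thm}\label{thm:many}
There is an absolute constant $C$ such that, in the model of Section \ref{sec:model}, the following holds with probability at least $1-\epsilon-\bP(\zIP-z_D>\Delta)$. For every $T\geq n^2$ there is an exact $(K,T)$-system with root bound $z_D$ and
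\[
K\leq C\Big(1+\frac{g}{\epsilon\log T}\Big).
\]
\end{thm}
\begin{proof}
By Proposition \ref{prop:size}(a), we may fix $c$ with $\zIP\leq z_D+\Delta$ and $w^2\leq2g/\epsilon$. We may also assume that $n$ exceeds an absolute constant, since otherwise $V=\bR^n$ suffices. Put
\[
M=\Big\lfloor\frac T{61n}\Big\rfloor,\qquad r=\Big\lfloor\frac{(120w/c_0)^2}{\ln M}\Big\rfloor .
\]
Since $T\geq n^2$ and $n$ is large, $M\geq T^{1/3}\geq2$.

Say that a direction $v$ \emph{separates} $x$ if $v^\top x>\max_{y\in L}v^\top y$. Call a binary point \emph{easy} if a standard Gaussian direction separates it with probability at least $1/(60M)$, and \emph{hard} otherwise.

We first treat the easy points. Draw $60Mn$ independent directions. A given easy point is separated by none of them with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some choice of $60Mn$ directions separates all easy points. For each of these directions, let $R$ be the convex hull of the binary points that it separates. The polytope $R$ is disjoint from $L$, so $F\geq\zIP$ on $R$. If $R$ is nonempty, apply Proposition \ref{prop:onecut} with $z=\zIP$ and add the span of $\pi^s$ to $\cV_s$. Then $F^\cV\geq\zIP$ at every easy point.

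We next show that there are no $M$ hard points $x^1,\dots,x^M$ at pairwise Hamming distance at least $r+1$. Suppose that there are. Fix $y^0\in L$ and define the nonnegative random variables
\[
U=\max\Big\{0,\ \max_iv^\top(x^i-y^0)\Big\},\qquad U_L=\max_{y\in L}v^\top(y-y^0).
\]
We have $\bE U_L=w$, and Sudakov's inequality gives $\bE U\geq c_0\sqrt{(r+1)\ln M}$. Let $\sigma=\max_i\|x^i-y^0\|_2$. Then $U$ is $\sigma$-Lipschitz in $v$, and considering the farthest point alone shows that $\bE U\geq\sigma/\sqrt{2\pi}$. Therefore $\bE U^2\leq(\bE U)^2+\sigma^2\leq(1+2\pi)(\bE U)^2$. By the Paley--Zygmund inequality,
\[
\bP\big(U\geq\tfrac12\bE U\big)\geq\frac1{4(1+2\pi)}>\frac1{30}.
\]
On the other hand, $U>U_L$ only if $v$ separates some $x^i$. This has probability less than $1/60$, because the points are hard. Hence $\bP(U_L\geq\frac12\bE U)>1/60$, and
\[
w\geq\frac{\bE U}{120}\geq\frac{c_0}{120}\sqrt{(r+1)\ln M}.
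\]
This contradicts the choice of $r$.

A maximal set of hard points at pairwise distance at least $r+1$ thus has fewer than $M$ elements, and every hard point is within distance $r$ of one of them. For each element $a$, add $V(a,r)$ to every $\cV_s$. By Proposition \ref{prop:ball}, $F^\cV=F\geq\zIP$ at every hard point.

Finally, add the lines given by Proposition \ref{prop:onecut} for $R=[0,1]^n$ and $z=z_D$, so that the root bound is $z_D$. Each scenario has at most $60Mn+M\leq T$ subspaces. Their dimension is at most $2r+1=O(1+w^2/\log T)$.
\end{proof}

Theorem \ref{thm:many} concerns the value of the master MIP. It does not bound the number of individual cuts or the size of the tree. We next control the tree as well, at the cost of logarithmic factors in the dimension.

\subsection{A Single Subspace}
Suppose that a binary point $\bar x\in L$ is known. It need not be optimal. For a set $I$ of indices, define the polytope
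\[
R_I=\Big\{x\in[0,1]^n:\sum_{j\in I}|x_j-\bar x_j|\geq1\Big\}.
\]
The constraint is linear on the cube because $\bar x$ is binary. Call $I$ \emph{safe} if $R_I\cap L=\emptyset$. The empty set is safe, and so is every subset of a safe set. For a safe set, one cut per scenario fixes all of its variables at once. Algorithm \ref{alg:sub} divides the indices into safe intervals and a remaining set $J$. The set $J$ plays the role of the core of a knapsack problem \cite{bz}.

\begin{algorithm}[ht]
\KwIn{a binary point $\bar x\in L$}
\KwOut{subspaces $V_s$, $s\in S$, and an index set $J$}
Obtain $\pi^s$ from Proposition \ref{prop:onecut} with $R=[0,1]^n$ and $z=z_D$\;
$V_s\leftarrow\operatorname{span}\{\pi^s,\mathbf 1-2\bar x\}$ for $s\in S$, \ $J\leftarrow\emptyset$, \ $i\leftarrow1$\;
\While{$i\leq n$}{
Find by bisection the largest $k\in\{i-1,\dots,n\}$ such that $I=\{i,\dots,k\}$ is safe\;
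\If{$k\geq i$}{Obtain $\pi^s$ from Proposition \ref{prop:onecut} with $R=R_I$ and $z=z_D+\Delta$, and add it to the spanning set of $V_s$ for $s\in S$\;}
\If{$k<n$}{Add $k+1$ to $J$, and add $e_{k+1}$ to the spanning set of every $V_s$\;}
$i\leftarrow k+2$\;
}
\caption{Construction of one subspace per scenario.}\label{alg:sub}
\end{algorithm}

\begin{thm}\label{thm:one}
Let $K=3+(8g/\epsilon)\ln(e+n/g)$. In the model of Section \ref{sec:model}, with probability at least $1-\epsilon-\bP(\zIP-z_D>\Delta)$, the point $\bar x$ exists and Algorithm \ref{alg:sub} returns a $(K,1)$-system $\cV$ and a set $J$ with $|J|\leq K/2$ such that:
\begin{enumerate}
\item[(a)] the minimum of $F^\cV$ over $[0,1]^n$ is $z_D$;
\item[(b)] $F^\cV\geq\zIP$ on the facet $\{x_j=1-\bar x_j\}$ for every $j\notin J$;
\item[(c)] $F^\cV=F$ on the face $\Phi=\{x\in[0,1]^n:x_j=\bar x_j\text{ for all }j\notin J\}$.
\end{enumerate}
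Consequently, $\cV$ is exact and $N(\cV)\leq N_D+n$. The algorithm minimizes $F$ over a polytope $O(K\log n)$ times.
\end{thm}
\begin{proof}
Each iteration with $k<n$ finds an interval $\{i,\dots,k+1\}$ that is not safe. The sum of $\rho_j$ over this interval is therefore at least one. These intervals are disjoint, so $|J|\leq\rho$. There are at most $|J|+1$ iterations, each with $O(\log n)$ safety tests, and $\dim V_s\leq2|J|+3\leq2\rho+3$. Proposition \ref{prop:size}(b) now gives the stated bounds.

Part (a) follows from the first line of the algorithm. Every $j\notin J$ belongs to one of the safe intervals $I$, and the facet $\{x_j=1-\bar x_j\}$ lies in $R_I$. This gives (b). For (c), let $x\in\Phi$ and let $y\in[0,1]^n$ satisfy $y-x\in V_s^\perp$. Since $e_j\in V_s$ for $j\in J$, the two points agree on $J$. Since $\mathbf 1-2\bar x\in V_s$,
\[
0=(\mathbf 1-2\bar x)^\top(y-x)=\sum_{j\notin J}|y_j-\bar x_j| .
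\]
Hence $y=x$, and $f_s^{V_s}(x)=f_s(x)$ by \eqref{fV}.

Exactness follows from (b) and (c). To obtain a search tree, branch on the variables outside $J$ one after another. By (b), this creates at most $n$ leaves and one open node, $\Phi$. At this node use the restriction to $\Phi$ of a smallest tree for $F$, which is valid by (c).
\end{proof}

For example, consider the random packing model of \cite{dmx}, in which $\phi=1$, the number of constraints per scenario is fixed, and $2\leq|S|\leq n^8$. Under the assumptions of \cite[Theorem 2]{dmx}, the LP gap in our normalization is $O(\ln|S|\ln^2n/n)$ with probability at least $0.9999$. The duality gap is no larger. Conditioning on the data other than $c$, Theorem \ref{thm:one} gives dimension $O(\log^4n)$ with probability at least $0.99$.

\section{Necessary Dimension}\label{sec:lower}
We now show that Theorem \ref{thm:many} has the correct order. We construct a recourse function that creates many near-optimal solutions with essentially random patterns on the cheap variables. A subspace of small dimension exposes few of these patterns. The recourse function is a version of the random energy model of Derrida \cite{derrida}, with limited independence so that it has a compact formulation.

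The counting of sign patterns follows Alon et al.\ \cite{afr}. It uses Warren's theorem \cite{warren}: if $M\geq\nu$, then $M$ real polynomials of degree at most two in $\nu$ variables attain at most $(8eM/\nu)^\nu$ sign vectors in $\{-,+\}^M$.

\begin{thm}\label{thm:lower}
Let $n$ be even, $0<\Delta\leq1$, $g=n\Delta$, and $n^2\leq T\leq2^{\sqrt g/20}$. There is an instance of \eqref{SIP} with two scenarios, no first-stage constraints, and polynomially many second-stage variables and constraints, such that $\zIP-z_D\leq\Delta$ for all $c\in[0,1]^n$. If $c$ is uniform on $[0,1]^n$, then with probability at least $1-6/n$:
\begin{enumerate}
\item[(a)] $N_D\leq T^{12}$;
\item[(b)] for every $(K,T)$-system with $K\leq g/(3200\log T)$, the master MIP has optimal value at most $\zIP-\Delta/2$, and there are at least $2^{\lfloor\sqrt g/4\rfloor}$ unresolved points.
\end{enumerate}
In this instance, Benders cuts remove no unresolved point, and an integer L-shaped cut can remove only the point at which it is generated.
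\end{thm}
\begin{proof}
Put
\[
m=\frac n2,\quad\lambda=\log T,\quad\tau=\frac\Delta{8\lambda},\quad k=\Big\lfloor\frac g{32\lambda}\Big\rfloor,\quad r=\Big\lfloor\frac{\sqrt g}4\Big\rfloor,\quad D=\Big\lceil\frac m\tau\Big\rceil+m .
\]
The assumptions give $n\geq g\geq400\lambda^2$ and $\lambda\geq2\log n$. It follows that $n\geq k\geq10\lambda\geq100$, that $r\geq4\lambda$, and that $D\leq n^2$.

\medskip\noindent\emph{The instance.}
Write the first-stage vector as $(x,u)\in\{0,1\}^m\times\{0,1\}^m$ and, within this proof, its costs as $(c,c')$. Identify $\{0,1\}^D$ with the field of order $2^D$, and embed $\{0,1\}^m$ in it by padding with zeros. Choose a uniformly random polynomial $\eta$ of degree less than $n$ over this field, independently of the costs. Let $\ell(x)$ be the number of leading zeros of $\eta(x)$. The variables $\ell(x)$ are $n$-wise independent, and
\begin{equation}\label{tail}
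\bP(\ell(x)\geq t)\leq2^{-t}\ \text{ for all real }t,\qquad\bP(\ell(x)\geq t)\geq2^{-t-1}\ \text{ for }0\leq t\leq D .
\end{equation}
Call $x$ even or odd according to the parity of $\sum_jx_j$, and define
\[
q(x)=\begin{cases}-\tau\ell(x)&\text{if $x$ is even},\\ \min_{j\leq m}\{-\tau\ell(x\oplus e_j)\}&\text{if $x$ is odd}.\end{cases}
\]
The two scenarios have probability $1/2$ each, and
\[
Q_1(x,u)=q(x)+2\Delta\cdot\mathbf 1[x\text{ is even}],\qquad Q_2(x,u)=q(x)+2\Delta\cdot\mathbf 1[x\text{ is odd}].
\]
The Appendix gives a MIP formulation and proves the last sentence of the theorem.

Let $G(x)=c^\top x+q(x)$ and $G^*=\min_xG(x)$. The objective at a binary point is $G(x)+c'^\top u+\Delta$, so $\zIP=G^*+\Delta$. Both $f_1$ and $f_2$ are at least the convex envelope of $q$. Hence, on any face of the cube,
\begin{equation}\label{facebound}
F\geq\min\{G(x):(x,u)\text{ is a binary point of the face}\}.
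\end{equation}
In particular $z_D\geq G^*$, and the gap is at most $\Delta$.

We now list six events that each fail with probability at most $1/n$ over the costs and $\eta$. By averaging, there is then a fixed $\eta$ for which all six hold with probability at least $1-6/n$ over the costs.

\medskip\noindent\emph{Two events for the costs.}
\begin{enumerate}
\item[(E1)] There is a set $J$ of $k$ indices with $c_j\leq\tau$.
\item[(E2)] There are $r$ indices with $c'_j\leq\Delta/(4r)$.
\end{enumerate}
The expected numbers of such indices are $m\tau\geq2k$ and $g/(8r)\geq2r$. By the Chernoff bound, the events fail with probabilities at most $e^{-k/4}$ and $e^{-r/4}$. Both are at most $1/n$.

Fix costs satisfying (E1) and (E2), and fix $J$. Define
\[
Z=\prod_{j=1}^m(1+2^{-c_j/\tau}),\qquad\mu(x)=\frac{2^{-c^\top x/\tau}}Z,\qquad G_0=-\tau\log Z .
\]
Then $\mu$ is a product distribution in which each coordinate equals one with probability at most $1/2$. In particular, the even points have total mass at least $1/2$. For $j\in J$, each value of $x_j$ has probability at most $2/3$. So every pattern on $J$ has mass at most $(2/3)^k$. Also $Z\geq(3/2)^k\geq T^2$.

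The event $c^\top x-\tau\ell(y)\leq G_0+\tau t$ is the event $\ell(y)\geq c^\top x/\tau+\log Z-t$. By \eqref{tail},
\begin{equation}\label{count}
\bP\big(c^\top x-\tau\ell(y)\leq G_0+\tau t\big)\leq2^t\mu(x).
\end{equation}
For $t=2\lambda$ the threshold lies in $[0,D]$, so the probability is also at least $T^2\mu(x)/2$. The definition of $q(x)$ involves at most $m$ points $y$. Hence
\begin{equation}\label{count2}
\bE\,\big|\{x:G(x)\leq G_0+\tau t\}\big|\leq m2^t\quad\text{for all real }t.
\end{equation}

\medskip\noindent\emph{Four events for $\eta$.}
Let $B=\{x\text{ even}:G(x)\leq G_0+2\lambda\tau\}$ and $K_0=\lfloor k/100\rfloor\geq1$.
\begin{enumerate}
\item[(E3)] $G^*>G_0-2\lambda\tau$.
\item[(E4)] At most $mnT^{10}$ points satisfy $G(x)\leq G_0+10\lambda\tau$.
\item[(E5)] $|B|\geq T^2/8$.
\item[(E6)] Every subspace of dimension at most $K_0$ exposes fewer than $k$ points of $B$ on $J$.
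\end{enumerate}
The bounds for (E3) and (E4) follow from \eqref{count2} and Markov's inequality. For (E5), we have $\bE|B|\geq T^2/4$, and pairwise independence gives $\operatorname{Var}|B|\leq\bE|B|$. By Chebyshev's inequality, (E5) fails with probability at most $16/T^2\leq1/n$.

Suppose that (E6) fails. Then there are distinct $x^1,\dots,x^k\in B$ such that the matrix $(1-2x^i_j)_{i\leq k,\,j\in J}$ is the sign pattern of a real $k\times k$ matrix of rank at most $K_0$. Such a matrix is the product of a $k\times K_0$ matrix and a $K_0\times k$ matrix, so its entries are $k^2$ quadratic polynomials in $2kK_0$ variables. By Warren's theorem, the number of possible sign patterns is at most
\[
(4ek/K_0)^{2kK_0}\leq(400e)^{k^2/50}\leq2^{0.21k^2}.
\]
Here we used that the first expression increases with $K_0$ for $K_0\leq k/100$. Fix one sign pattern. It prescribes each $x^i$ on $J$. By \eqref{count} and $k$-wise independence, the expected number of tuples of distinct points of $B$ with this pattern is at most
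\[
\big(T^2(2/3)^k\big)^k\leq\big(2^{0.2k}\,2^{-0.58k}\big)^k .
\]
So (E6) fails with probability at most $2^{-0.17k^2}\leq1/n$.

\medskip\noindent\emph{Proof of (a).}
Assume (E1)--(E6). Since $B$ is nonempty and $\Delta=8\lambda\tau$, we have $\zIP=G^*+\Delta\leq G_0+10\lambda\tau$. By (E4), at most $mnT^{10}$ points satisfy $G(x)<\zIP$. Branch on $x_1,\dots,x_m$ in order, and stop at a node if it contains none of these points or if $x$ is completely fixed. In the first case $F\geq\zIP$ by \eqref{facebound}. In the second case $F=G(x)+c'^\top u+\Delta\geq\zIP$. The tree has at most $m^2nT^{10}$ internal nodes, and hence at most $T^{12}$ leaves.

\medskip\noindent\emph{Proof of (b).}
Every subspace of the system has dimension at most $K_0$. By (E6), the subspaces in $\cV_1$ together expose fewer than $Tk$ points of $B$ on $J$. By (E5), $|B|\geq T^2/8>Tk$. So some $x\in B$ is exposed on $J$ by none of them.

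Each neighbor $x\oplus e_j$ is odd, and so $Q_1(x\oplus e_j,u)\leq q(x)$. Proposition \ref{prop:expose}(b) gives $f_1^V(x,u)\leq q(x)$ for every $V\in\cV_1$ and every binary $u$. For the second scenario, $f_2^V(x,u)\leq Q_2(x,u)=q(x)$ for every $V$. Using (E3), we obtain
\[
F^\cV(x,u)\leq G(x)+c'^\top u\leq G^*+4\lambda\tau+c'^\top u=\zIP-\frac\Delta2+c'^\top u .
\]
Taking $u=0$ proves the bound on the master MIP. By (E2), there are $2^r$ vectors $u$ with $c'^\top u\leq\Delta/4$, and each gives an unresolved point.
\end{proof}

\begin{cor}\label{cor:tight}
Let $n$ be even, $g=n\phi\Delta\leq n$, and $n^2\leq T\leq2^{\sqrt g/20}$. Consider all instances with independent costs of density at most $\phi$ whose duality gap is almost surely at most $\Delta$. Let $K^*$ be the least $K$ for which each of them has an exact $(K,T)$-system with probability at least $1/2$. Then
\[
K^*=\Theta\Big(\frac{n\phi\Delta}{\log T}\Big).
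\]
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{thm:many} with $\epsilon=1/2$, since $g\geq\log T$. For the lower bound, apply Theorem \ref{thm:lower} with $\phi\Delta$ in place of $\Delta$, and divide all costs by $\phi$.
\end{proof}

A $(K,1)$-system is also a $(K,n^2)$-system. Theorem \ref{thm:lower} with $T=n^2$ therefore shows that, for fixed $\epsilon$ and $1600\log^2n\leq g\leq n$, the dimension in Theorem \ref{thm:one} is optimal up to a factor $O(\log^2n)$. On that instance, the smallest tree has polynomial size at dimension $O(g\log n)$ and size $2^{\Omega(\sqrt g)}$ at dimension $g/(6400\log n)$.

\section{Unperturbed Costs}\label{sec:worst}
Without perturbation, a small gap gives no protection, since all costs can be scaled down. We now determine the price of restriction in this setting. Let $\Gamma(n,K)$ be the supremum, over all instances with $n$ first-stage variables, of the least value of $N(\cV)/N_D$ among $(K,1)$-systems $\cV$.

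We use the classical bound of Schl\"afli and Cover \cite{cover}: a subspace of $\bR^m$ of dimension at most $K$ meets at most $2\sum_{j<K}\binom{m-1}j$ open orthants. The same count underlies the threshold at half the dimension for projected cubes in Donoho and Tanner \cite{dt}.

\begin{thm}\label{thm:worst}
Let $1\leq K<n$ be an integer and let $m=n-\lceil\log n\rceil$. Then
\[
\frac1{2n}\sum_{j\geq K}\binom{m-1}j\ \leq\ \Gamma(n,K)\ \leq\ 2\sum_{j\geq K-1}\binom{n-1}j .
\]
The upper bound holds with one subspace that depends on neither the scenario nor the instance. In particular, for fixed $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\log\Gamma(n,\lfloor\alpha n\rfloor)=\begin{cases}1&\text{if }\alpha\leq1/2,\\H(\alpha)&\text{if }\alpha\geq1/2.\end{cases}
\]
\end{thm}
\begin{proof}
We first prove the upper bound. Let $d=n-K$, and define $V$ by
\[
V^\perp=\{(P(1),\dots,P(n)):P\text{ is a real polynomial of degree less than }d\}.
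\]
Branch on $x_1,x_2,\dots$ in order. Stop when the sequence of fixed values has changed $d$ times or when all variables are fixed. A leaf is determined by $x_1$ and the positions of the changes. So there are at most $2\sum_{j\leq d}\binom{n-1}j=2\sum_{j\geq K-1}\binom{n-1}j$ leaves.

Consider a leaf with $d$ changes. It has fixed indices $j_0<\dots<j_d$ whose values alternate. Let $x$ lie in this leaf, and let $y\in[0,1]^n$ satisfy $y-x=(P(j))_j\in V^\perp$. Then $P(j_0),\dots,P(j_d)$ are alternately nonnegative and nonpositive. Since $\deg P<d$, the divided difference
\[\sum_{i=0}^d\frac{P(j_i)}{\prod_{l\neq i}(j_i-j_l)}
\]
is zero. Its terms are all nonnegative or all nonpositive, so they all vanish and $P=0$. Thus $F^\cV=F$ on this leaf, and we can finish it with at most $N_D$ leaves. All other leaves are single points.

We next prove the lower bound. Write the first-stage vector as $(x,a)\in\{0,1\}^m\times\{0,1\}^{n-m}$, and fix a surjection $a\mapsto i(a)$ onto $\{1,\dots,m\}$. Take $c=0$ and two equally likely scenarios with
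\[
Q_1(x,a)=x_{i(a)},\qquad Q_2(x,a)=1-x_{i(a)} .
\]
Then $\zIP=1/2$. Once $a$ is fixed, both functions are linear and $F=1/2$. Hence $N_D\leq2^{n-m}\leq2n$.

Let $V_1$ be the subspace of the first scenario. Apply the orthant bound to its projection onto the first $m$ coordinates. It shows that at least $2\sum_{j\geq K}\binom{m-1}j$ points $x$ are not exposed on $\{1,\dots,m\}$. These points come in pairs $\{x,\mathbf 1-x\}$, and the same probability vector $(\alpha_j)$ in Proposition \ref{prop:expose}(b) serves both members of a pair. Choose $i$ with $\alpha_i>0$, the member $x$ with $x_i=1$, and $a$ with $i(a)=i$. Then $f_1^{V_1}(x,a)\leq1-\alpha_i$ and $Q_2(x,a)=0$, so $(x,a)$ is unresolved. Therefore $N(\cV)\geq\sum_{j\geq K}\binom{m-1}j$.

The limit follows from the standard estimates for binomial tails, since $m=n-o(n)$.
\end{proof}

\section{Conclusion}
We determine the subspace dimension that Lagrangian cuts need to prove optimality in SIPs with binary first-stage variables. Under perturbed costs, and in the range of Corollary \ref{cor:tight}, it is of order $n\phi\Delta/\log T$ when each scenario may use $T$ subspaces. A dimension that is larger by logarithmic factors lets one subspace per scenario reproduce the search tree of unrestricted cuts, up to $n$ additional leaves. Without perturbation, even the best subspaces of dimension $n/2$ can lead to nearly complete enumeration.

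Several questions remain. We do not know under which conditions spans of Benders cuts achieve our upper bounds, or whether suitable subspaces can be found without solving unrestricted duals. Our lower bounds concern globally valid cuts, and do not cover restricted cuts whose subproblems include the branching constraints of a node. Finally, the upper bounds use the fact that binary points are vertices of the cube, so general integer first-stage variables would need other ideas.

\appendix
\section*{Appendix}
\subsection*{Formulation of the Instance in Theorem \ref{thm:lower}}
Fix the polynomial $\eta$. Since $D\leq n^2$, a Boolean circuit of size polynomial in $n$ computes the parity of $x$ and the binary digits of $-q(x)/\tau$. Thus $Q_s$ is an affine function of the gate values. The recourse problem has a binary variable $y_j$ for each input, a binary variable for each gate, and the usual linear inequalities for the gates. It also has a binary variable $y_0$ of cost zero. The only constraints involving $x$ or $y_0$ are
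\[
2y_0\geq1,\qquad-2(1-y_0)\leq y_j-x_j\leq2(1-y_0),\quad j=1,\dots,m .
\]
Integrality forces $y_0=1$ and $y_j=x_j$, so the optimal value is $Q_s(x,u)$.

In the LP relaxation, the choice $y_0=1/2$ makes the linking constraints redundant. The LP value is therefore constant on the cube, and it is at most $\min Q_s$. On the cube, every Benders cut is then implied by $\theta_s\geq\min Q_s$. This is the Lagrangian cut with $(\pi,\pi_0)=(0,1)$, which belongs to every system.

The integer L-shaped cut \cite{ll} at a binary first-stage point $\hat\xi$ is
\[
\theta_s\geq Q_s(\hat\xi)-\big(Q_s(\hat\xi)-\underline Q_s\big)\|\xi-\hat\xi\|_1,
\]
where $\xi=(x,u)$ and $\underline Q_s\leq\min Q_s$. At any other binary point, its right-hand side is at most $\underline Q_s$. Hence an unresolved point keeps a master objective value below $\zIP$ until an integer L-shaped cut is generated at that point.

\end{document}
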